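\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Rearranged inductive mean values]{Rate of convergence of rearranged inductive mean values in $\R$-trees and CAT$(0)$-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sturm's inductive mean value of $n$ points in a CAT$(0)$-space depends on their order. We show that the set of values given by all $n!$ orders of a bounded i.i.d.\ sample converges almost surely to a deterministic compact set. For a law whose support has diameter at most $1$, the expected Hausdorff distance is $O(n^{-1/4}(\log n)^{3/4})$, uniformly in the space. In an $\R$-tree the limit is the set of points satisfying Jensen's inequality, and a Gaussian bound holds at the rate $n^{-1/2}$. For Hadamard manifolds that may depend on $n$, the exponent $1/4$ cannot be improved.
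\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

This paper asks what remains of the law of large numbers in a CAT$(0)$-space when the sample may be reordered after it has been seen.

Let $N$ be a CAT$(0)$-space, always assumed complete, and let $x\#_ty$, $0\le t\le 1$, be the geodesic from $x$ to $y$. The \emph{inductive mean values} of $y=(y_1,\dots,y_n)\in N^n$ are
\[
s_1(y):=y_1,\qquad s_i(y):=s_{i-1}(y)\#_{1/i}\,y_i .
\]
Let $(Y_i)_{i=1}^\infty$ be independent $N$-valued random variables with a common law $\nu$ whose support has diameter at most $D\in(0,\infty)$. All laws are assumed to be concentrated on separable sets, and $C,c$ denote positive universal constants. K.-T.~Sturm \cite[Theorem 4.7]{sturm} proved that $s_n(Y_1,\dots,Y_n)$ tends to the barycenter $b(\nu)$ at the rate $n^{-1/2}$. K.~Funano \cite{funano} gave Gaussian tail bounds in $\R$-trees and in Hadamard manifolds, the latter with the dimension in the exponent. V.-E.~Brunel and J.~Serres \cite[Corollary 3.5]{bs} obtained a dimension-free Gaussian bound in every CAT$(0)$-space. There are also results for laws with only a first moment \cite{yokota,pischke}, for positive curvature bounds \cite{bbs}, and for periodic sequences \cite{lp}.

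In all these results the order of the points is fixed in advance. However, three points of a tripod already have different inductive mean values in different orders \cite[Remark 2.6]{funano}. Repeating each point many times in a row shows that the effect persists in large samples. We therefore consider
\[
M_n(y):=\{s_n(y_{\pi(1)},\dots,y_{\pi(n)})\mid \pi\text{ is a permutation}\}
\]
and the random set $M_n:=M_n(Y_1,\dots,Y_n)$. Does $M_n$ converge, to what, and with a Gaussian bound? We know of no earlier work on these questions. For bounded sets $A,B$ we put $\ex(A,B):=\sup_{x\in A}d(x,B)$, so that the Hausdorff distance is $d_H(A,B)=\max\{\ex(A,B),\ex(B,A)\}$.

\begin{thm}\label{main1}
Let $(Y_i)_{i=1}^\infty$ be independent random variables in a CAT$(0)$-space with a common law $\nu$ whose support has diameter at most $D$. There is a non-empty compact set $M(\nu)$, depending only on $\nu$, such that $d_H(M_n,M(\nu))\to0$ almost surely. For any $n\ge2$ and $r>0$, we have
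\begin{align}
\PP\Big(\ex(M(\nu),M_n)\ge CD\frac{(\log n)^{1/4}}{n^{1/4}}+r\Big)&\le e^{-2nr^2/D^2},\label{m1}\\
\PP\Big(d_H(M_n,M(\nu))\ge CD\frac{(\log n)^{3/4}}{n^{1/4}}+r\Big)&\le e^{-2nr^2/D^2}.\label{m2}
\end{align}
\end{thm}

The set $M(\nu)$ is given in Definition \ref{limitset}. It contains $b(\nu)$ by Sturm's theorem, and in a Hilbert space it contains nothing else. Its compactness is not automatic even for finitely supported $\nu$, since the closed convex hull of a finite set need not be compact \cite{goodwin,lytchak}.

In $\R$-trees we can identify the limit and recover the Gaussian bound. Following M.~\'Emery and G.~Mokobodzki \cite{em}, who worked on manifolds, we define the \emph{convex barycenter} of $\nu$ as the set
\[
J(\nu):=\Big\{x\in N\ \Big|\ f(x)\le\int f\,d\nu\text{ for all convex Lipschitz }f:N\to\R\Big\}.
\]

\begin{thm}\label{main2}
In Theorem \ref{main1}, assume that the space is an $\R$-tree. Then $M(\nu)=J(\nu)$, and for any $n\ge1$ and $r>0$ we have
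\[
\PP\big(d_H(M_n,J(\nu))\ge r\big)\le Ce^{-nr^2/D^2}.
\]
Moreover, if $y_1,\dots,y_n$ are any points of an $\R$-tree at mutual distances at most $D$, then $M_n(y)$ is a $(D/n)$-dense subset of $J(\frac1n\sum_i\delta_{y_i})$.
\end{thm}

For example, if $\nu$ is uniform on the three points of a tripod at distance $1$ from the center, the limit is the closed ball of radius $1/3$ about the center.

For a fixed order, $\R$-trees and Hadamard manifolds obey the same dimension-free bound. For all orders together they do not.

\begin{thm}\label{main3}
For every sufficiently large $n$, there are a Hadamard manifold and a finitely supported law $\nu$ on it, with support of diameter at most $1$, such that
\[
\PP\Big(\ex(M(\nu),M_n)\ge c\,\frac{(\log n)^{1/4}}{n^{1/4}}\Big)\ge\frac12 .
\]
\end{thm}

Thus the rate in \eqref{m1} is optimal, including the logarithm. The rate in \eqref{m2} is optimal up to a factor $(\log n)^{1/2}$, which we have not been able to remove. The manifold in Theorem \ref{main3} and its dimension depend on $n$, and we do not determine the rate in a fixed manifold. For a fixed CAT$(0)$-space, see Remark \ref{single}.

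We borrow several ideas. Lemma \ref{compare} is a two-sequence form of Sturm's recursion, and Lemma \ref{compress} is an instance of Maurey's empirical method \cite{pisier}. Lemma \ref{sort} uses the replace-one argument of \cite{be}. Chaining over dual potentials is a standard tool in empirical optimal transport (see \cite{hsm}). The random constraints in the proof of Theorem \ref{main3} are modelled on V.~Feldman's lower bound in stochastic convex optimization \cite{feldman}.

\section{Preliminaries}

\subsection{CAT$(0)$-spaces and inductive mean values}
The following facts can be found in \cite{bh,sturm}. In a CAT$(0)$-space we have
\begin{align}
d(z,x\#_ty)^2&\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2,\label{cn}\\
d(x\#_ty,x'\#_ty')&\le(1-t)d(x,x')+t\,d(y,y').\label{busemann}
\end{align}
The distance from a closed convex set is a convex function, and the image of a $1$-Lipschitz retraction is closed and convex. Passing to the closed convex hull preserves diameter and separability. Products of CAT$(0)$-spaces are CAT$(0)$, with geodesics taken in each factor. Gluing two CAT$(0)$-spaces along a closed convex subset gives a CAT$(0)$-space.

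If $f$ is convex, then
\begin{equation}\label{jensen}
if(s_i(y))\le(i-1)f(s_{i-1}(y))+f(y_i)\le\sum_{j\le i}f(y_j).
\end{equation}

\begin{lem}[{cf.~\cite[Lemma 3.1]{funano}}]\label{lip}
For $y,y'\in N^n$, both $d(s_n(y),s_n(y'))$ and $d_H(M_n(y),M_n(y'))$ are at most $\frac1n\sum_id(y_i,y_i')$.
\end{lem}

The first bound follows from \eqref{busemann} by induction, and the second follows by applying the first to each order.

\subsection{Arrangements of a measure}\label{arr}
We replace $N$ by the closed convex hull of the support of $\nu$ and rescale. Thus, until the end of Subsection \ref{trees}, $N$ is separable and $\diam N\le D=1$.

An \emph{arrangement} is a Borel map $w:(0,1]\to N$, and its \emph{law} is the push-forward of Lebesgue measure. We identify $y\in N^n$ with the \emph{step map} equal to $y_i$ on $((i-1)/n,i/n]$, and for this map $w$ we put $s_w(i/n):=s_i(y)$. Appending $q$ copies of a point $z$ to $p$ points with inductive mean value $x$ gives $x\#_{q/(p+q)}z$. Hence subdividing the steps changes nothing, and $s_w(t)$ is defined for all rational $t\in(0,1]$. From $d(s_{i-1}(y),s_i(y))\le1/i$ and \eqref{busemann} we get, for $t\le t'$,
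\begin{align}
d(s_w(t),s_w(t'))&\le\log(t'/t),\label{speed}\\
t'd(s_w(t'),s_v(t'))&\le t\,d(s_w(t),s_v(t))+\int_t^{t'}d(w(u),v(u))\,du.\label{l1}
\end{align}
In \eqref{l1} we allow $t=0$, with the first term on the right equal to zero. Step maps are dense for the distance $\int_0^1d(w,v)$. So $s_w(t)$ extends by continuity to all $t\in(0,1]$ and all arrangements, and both inequalities remain valid.

\begin{dfn}\label{limitset}
We define $M(\nu)$ as the closure of the set of points $s_w(1)$, where $w$ runs over all arrangements with law $\nu$.
\end{dfn}

This set is non-empty, and $M(\nu)\subset J(\nu)$ by \eqref{jensen}. Writing $\nu_n:=\frac1n\sum_{i\le n}\delta_{Y_i}$, we have $M_n\subset M(\nu_n)$. If $\mu$ is finitely supported, then
\begin{equation}\label{wass}
\ex(M(\mu),M(\nu))\le W_1(\mu,\nu),
\end{equation}
where $W_1$ is the Wasserstein distance. Indeed, given $w$ with law $\mu$ and a coupling of $\mu$ and $\nu$, we can define $v$ on each level set of $w$ so that $(w,v)$ realizes the coupling. Then we apply \eqref{l1}.

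\subsection{Tools from probability}

\begin{thm}[{cf.~\cite[Sections 2.5 and 6.1]{blm}}]\label{mcd}
Let $F_1,\dots,F_m$ be functions of $n$ independent random variables, each of which changes by at most $1/n$ when one variable is changed. Then, for $r>0$,
\[
\PP(F_1\ge\E F_1+r)\le e^{-2nr^2},\qquad \E\max_j(F_j-\E F_j)\le\sqrt{\frac{\log m}{2n}}.
\]
\end{thm}

\begin{thm}[{cf.~\cite[Chapter 13]{blm}}]\label{dudley}
$(1)$ Suppose that $V\subset[-b,b]^n$ can be covered by $\mathcal N(\varepsilon)$ balls of radius $\varepsilon$ in the supremum norm. For independent uniform signs $\epsilon_i$ and $0<\alpha<b$, we have
\[
\E\sup_{v\in V}\frac1n\sum_{i=1}^n\epsilon_iv_i\le C\alpha+\frac{C}{\sqrt n}\int_\alpha^b\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .
\]
$(2)$ For a countable class $\mathcal A$ of Borel sets of Vapnik--Chervonenkis dimension at most $m$, we have $\E\sup_{A\in\mathcal A}|\nu_n(A)-\nu(A)|\le C\sqrt{m/n}$.
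\end{thm}

\section{Proofs of the main theorems}

\subsection{General CAT$(0)$-spaces}
For arrangements $w,v$ we put
\[
c_w(t,y):=t\,d(s_w(t),y)^2,\qquad \rho(w,v):=\sup_t t\,d(s_w(t),s_v(t)),
\]
with $c_w(0,y):=0$. Then $0\le c_w\le1$, and $c_w$ is $3$-Lipschitz in $t$ by \eqref{speed}. Moreover,
\begin{equation}\label{cdiff}
|c_w(t,y)-c_v(t,y)|\le2t\,d(s_w(t),s_v(t))\le 2\rho(w,v).
\end{equation}

\begin{lem}\label{compare}
Put $h:=c_w-c_v$. For any $t\in(0,1]$, we have
\[
t^2d(s_w(t),s_v(t))^2\le\int_0^t\{h(u,v(u))-h(u,w(u))\}\,du .
\]
\end{lem}

\begin{proof}
Using \eqref{cn} in each variable, we get
\begin{align*}
d(x\#_\lambda y,x'\#_\lambda y')^2\le{}&(1-\lambda)^2d(x,x')^2+\lambda^2d(y,y')^2\\
&+\lambda(1-\lambda)\{d(x,y')^2-d(x',y')^2-d(x,y)^2+d(x',y)^2\}.
\end{align*}
Let $w,v\in N^n$, $t_i:=i/n$ and $\rho_i:=t_id(s_w(t_i),s_v(t_i))$, with $\rho_0:=0$. The choice $\lambda=1/i$ gives
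\[
\rho_i^2\le\rho_{i-1}^2+\frac1{n^2}+\frac1n\{h(t_{i-1},v_i)-h(t_{i-1},w_i)\}.
\]
Summing over $i$ and subdividing the steps indefinitely proves the lemma for step maps. The general case follows by continuity.
\end{proof}

\begin{lem}\label{compress}
Let $w$ be an arrangement. Let $U_1,\dots,U_k$ be independent, with $U_i$ uniform on $I_i:=((i-1)/k,i/k]$, and put $v:=(w(U_1),\dots,w(U_k))$. Then
\[
\E\,d(s_w(1),s_v(1))^2\le6/k,\qquad\E\rho(w,v)\le5/\sqrt k .
\]
\end{lem}

\begin{proof}
Define $h$, $t_i=i/k$ and $\rho_i$ as above, and put
\[
\xi_i:=\int_{I_i}\{h(t_{i-1},w(U_i))-h(t_{i-1},w(u))\}\,du .
\]
Since $h$ is $6$-Lipschitz in $t$, Lemma \ref{compare} gives $\rho_i^2\le\xi_1+\dots+\xi_i+6/k$. The function $h(t_{i-1},\cdot)$ depends only on $U_1,\dots,U_{i-1}$, so the $\xi_i$ are martingale differences. Hence $\E\rho_i^2\le6/k$.

By \eqref{cdiff}, $\E\xi_i^2\le4k^{-2}\E\rho_{i-1}^2\le24/k^3$. Doob's inequality then yields $\E\max_i\rho_i^2\le(2\sqrt{24}+6)/k\le16/k$. Finally, $\rho(w,v)\le\max_i\rho_i+1/k$ by \eqref{l1}.
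\end{proof}

\begin{lem}\label{net}
For any $k\ge1$, the set $M(\nu)$ is covered by at most $2k^k$ closed balls of radius $7/\sqrt k$ centered in $M(\nu)$. In particular, it is compact.
\end{lem}

\begin{proof}
If $w$ has law $\nu$, the law of the random element $v\in N^k$ in Lemma \ref{compress} is at most $k^k\nu^{\otimes k}$. By Markov's inequality, $s_k(Y_1,\dots,Y_k)$ thus lies within $\sqrt{12/k}$ of $s_w(1)$ with probability at least $k^{-k}/2$. For points $s_w(1)$ at mutual distances greater than $7/\sqrt k$, these events are disjoint. A maximal family of such points gives the centers.
\end{proof}

\begin{lem}\label{sort}
For any $x\in M(\nu)$, we have $\E\,d(x,M_n)\le4n^{-1/4}$.
\end{lem}

\begin{proof}
Suppose first that $v'$ arises from $v\in N^n$ by deleting one entry and inserting a new one anywhere. We apply Lemma \ref{compare} to $v$ and $v'$. The common entries are translated by at most $1/n$. The parts of them that lie in $(0,t]$ both before and after translation contribute at most $6/n$ to the integral. The rest of $(0,t]$ has measure at most $2/n$ for each of the two maps, and $|c_v-c_{v'}|\le1$. Hence
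\begin{equation}\label{stable}
\rho(v,v')^2\le10/n .
\end{equation}

We may assume that $x=s_w(1)$, where $w$ has law $\nu$, and that $Y_j=w(U_j)$, where the $U_j$ are independent and uniform on $(0,1]$. Let $v$ list $Y_1,\dots,Y_n$ in increasing order of the $U_j$, so that $s_v(1)\in M_n$. Put $h:=c_w-c_v$. Let $F$ be the empirical distribution function of the $U_j$, and $F^{-1}$ its quantile function. We have $v=w\circ F^{-1}$ and
\[
\E\int_0^1|F^{-1}(u)-u|\,du=\E\int_0^1|F(u)-u|\,du\le\frac1{2\sqrt n}.
\]
Therefore
\[
\E\int_0^1h(u,v(u))\,du\le\frac1n\sum_{j=1}^n\E h(U_j,w(U_j))+\frac3{\sqrt n}.
\]
Define $h_j$ like $h$, with $U_j$ replaced by an independent copy. Then $h_j$ is independent of $U_j$ and has the law of $h$. Also $|h-h_j|\le2\sqrt{10/n}$ by \eqref{cdiff} and \eqref{stable}. Thus
\[
\E h(U_j,w(U_j))\le\E\int_0^1h(u,w(u))\,du+2\sqrt{10/n}.
\]
Lemma \ref{compare} now gives $\E\,d(x,s_v(1))^2\le10/\sqrt n$.
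\end{proof}

It remains to show that no order of the sample leads far from $M(\nu)$. Fix $n$. For a finite set $S\subset N$, let $\mathcal G(S)$ consist of the functions
\[
S\ni y\mapsto\min_{1\le i\le n}\{c_w(i/n,y)-c_v(i/n,y)-a_i\},
\]
where $w,v$ are $S$-valued arrangements, $a_1=0$, and $|a_i-a_j|\le6|i-j|/n$. These functions are bounded by $7$ in absolute value.

\begin{lem}\label{match}
$(1)$ For probability measures $\mu,\mu'$ on $S$, we have
\[
\ex(M(\mu),M(\mu'))^2\le\sup_{g\in\mathcal G(S)}\int g\,d(\mu'-\mu)+\frac6n .
\]
$(2)$ For $0<\varepsilon\le7$, the set $\mathcal G(S)$ is covered by at most $(2|S|)^{C/\varepsilon^2}$ balls of radius $\varepsilon$ in the supremum norm.
\end{lem}

\begin{proof}
(1) Fix $w$ with law $\mu$. We look for an arrangement $v$ with law $\mu'$ that is an optimal transport for the cost $c_w-c_v$, which depends on $v$ itself.

Let $\Pi$ be the polytope of non-negative matrices $(p_{iy})_{i\le n,\,y\in S}$ with row sums $1/n$ and column sums $\mu'(\{y\})$. For $p\in\Pi$, let $v_p$ run through $S$ in a fixed order on each interval $((i-1)/n,i/n]$, spending time $p_{iy}$ at $y$. It has law $\mu'$. By \eqref{l1}, $h_p:=c_w-c_{v_p}$ depends continuously on $p$. Kakutani's fixed point theorem thus gives $p\in\Pi$ that minimizes the linear function
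\[
\Pi\ni p'\mapsto\sum_{i,y}p'_{iy}h_p(i/n,y).
\]
Write $v:=v_p$ and $h:=h_p$. By linear programming duality, there are numbers $a_i$ and $g(y)$ with
\[
a_i+g(y)\le h(i/n,y),\qquad\sum_{i,y}p_{iy}h(i/n,y)=\frac1n\sum_ia_i+\int g\,d\mu'.
\]
Both relations persist if we first replace $a_i$ by $\min_y\{h(i/n,y)-g(y)\}$ and then replace $g(y)$ by $\min_i\{h(i/n,y)-a_i\}$. After moving a constant from $a$ to $g$, we have $g\in\mathcal G(S)$. Since $h$ is $6$-Lipschitz in $t$,
\begin{align*}
\int_0^1h(u,v(u))\,du&\le\frac1n\sum_ia_i+\int g\,d\mu'+\frac3n,\\
\int_0^1h(u,w(u))\,du&\ge\frac1n\sum_ia_i+\int g\,d\mu-\frac3n .
\end{align*}
We subtract and apply Lemma \ref{compare} with $t=1$.

(2) Put $k:=\lceil(30/\varepsilon)^2\rceil$. By Lemma \ref{compress} and \eqref{cdiff}, for every $S$-valued $w$ the function $c_w$ is uniformly within $\varepsilon/3$ of some $c_{w'}$ with $w'\in S^k$. The vectors $(a_i)$ are restrictions of uniformly bounded $6$-Lipschitz functions on $[0,1]$, so they admit an $(\varepsilon/3)$-net of size at most $e^{C/\varepsilon}$. Hence $|S|^{2k}e^{C/\varepsilon}$ balls suffice.
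\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
By Lemma \ref{lip}, Theorem \ref{mcd} applies to the functions $d(x,M_n)$, where $x$ runs over the centers in Lemma \ref{net}. Together with Lemma \ref{sort}, this gives
\begin{equation}\label{inner}
\E\ex(M(\nu),M_n)\le\frac7{\sqrt k}+\frac4{n^{1/4}}+\sqrt{\frac{\log(2k^k)}{2n}}\le C\frac{(\log n)^{1/4}}{n^{1/4}}
\end{equation}
for $k=\lceil\sqrt{n/\log n}\,\rceil$.

For the other direction, put $S:=\{Y_1,\dots,Y_{2n}\}$. Lemma \ref{match} (1) gives
\[
\ex(M(\nu_n),M(\nu_{2n}))^2\le\sup_{g\in\mathcal G(S)}\frac1n\sum_{i=1}^n\frac{g(Y_{n+i})-g(Y_i)}2+\frac6n .
\]
The left side is a continuous function of the sample by \eqref{wass}. Exchange $Y_i$ and $Y_{n+i}$ with probability $1/2$, independently for each $i$. This preserves both $S$ and the law of the sample, and it inserts independent signs in the sum. We average over the signs first, using Lemma \ref{match} (2) and Theorem \ref{dudley} (1) with $\alpha=n^{-1/2}$. We obtain
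\[
\E\ex(M(\nu_n),M(\nu_{2n}))^2\le\frac C{\sqrt n}+C\sqrt{\frac{\log n}{n}}\int_{n^{-1/2}}^7\frac{d\varepsilon}\varepsilon\le C\frac{(\log n)^{3/2}}{\sqrt n}.
\]
Since $N$ is bounded and separable, $W_1(\nu_m,\nu)\to0$ almost surely as $m\to\infty$. By $M_n\subset M(\nu_n)$ and \eqref{wass}, we conclude that
\begin{equation}\label{outer}
\E\ex(M_n,M(\nu))\le\sum_{j=0}^\infty\E\ex(M(\nu_{2^jn}),M(\nu_{2^{j+1}n}))\le C\frac{(\log n)^{3/4}}{n^{1/4}}.
\end{equation}
Lemma \ref{lip} and Theorem \ref{mcd} turn \eqref{inner} and \eqref{outer} into \eqref{m1} and \eqref{m2}. The Borel--Cantelli lemma gives the almost sure convergence.
\end{proof}

\subsection{$\R$-trees}\label{trees}
Let $N=T$ be an $\R$-tree. For $x,z\in T$ we put
\[
H_{x,z}:=\{y\in T\mid z\in[x,y]\}.
\]
This set is closed and convex. We have $d(x,H_{x,z})=d(x,z)$, and $d(y,H_{x,z})=d(y,z)$ for every $y\notin H_{x,z}$. The next lemma says that, up to a small error, Jensen's inequality for the functions $d(\cdot,H_{x,z})$ is the only obstruction to reaching $x$.

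\begin{lem}\label{order}
Let $x,y_1,\dots,y_n\in T$ satisfy $d(x,y_i)\le R$ for all $i$. There are $s\in M_n(y)$ and $z\in\bigcup_i[x,y_i]$ such that
\[
n\,d(x,s)\le R+\sum_{i=1}^n\{d(x,z)-d(y_i,H_{x,z})\}.
\]
\end{lem}

\begin{proof}
We use induction on $n$. Let $x'$ be the point nearest to $x$ in the convex hull $K$ of the $y_i$. For $s,z\in K$, replacing $x'$ by $x$ adds $n\,d(x,x')$ to both sides of the inequality. So we may assume that $x\in K$, and this also settles the case $n=1$.

Call the components of $T\setminus\{x\}$ \emph{branches}. We place the points one at a time. When $j$ points have been placed, with inductive mean value $s_j$, we define the \emph{load} and the \emph{surplus} of a branch $B$ by
\[
m_B:=j\,d(x,s_j)1_{\{s_j\in B\}}+\sum_{\text{unplaced }y_i\in B}d(x,y_i),\qquad\kappa_B:=m_B-\sum_{B'\ne B}m_{B'} .
\]
For $j=0$ the terms involving $s_j$ are omitted. Note that $\kappa_B+\kappa_{B'}\le0$ for $B\neq B'$.

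We first show that any partial order of placement can be completed so that
\begin{equation}\label{greedy}
n\,d(x,s_n)\le\max\{R,\max_B\kappa_B\},
\end{equation}
where the surpluses are those before the completion. As long as some branch not containing $s_j$ has an unplaced point, choose such a branch $B'$ of largest load and place one of its points $y_i$. If $j=0$ or $s_j=x$, no load changes. Otherwise $s_j$ lies in a branch $B\ne B'$, and both $m_B$ and $m_{B'}$ decrease by $\min\{j\,d(x,s_j),d(x,y_i)\}\le R$. So $\kappa_B$ and $\kappa_{B'}$ do not change. Any third branch had load at most that of $B'$ before the step, so its surplus is at most $R$ afterwards. Thus the right side of \eqref{greedy} never increases. When the procedure stops, at most one branch has positive load, and this load equals its surplus. We place the remaining points in any order, and \eqref{jensen} for $f=d(x,\cdot)$ gives \eqref{greedy}.

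If initially all surpluses are at most $R$, the lemma holds with $z=x$. Otherwise $\kappa_B>R$ for some $B$. Since $x\in K$, the branch $B$ contains $n'<n$ of the points. The induction hypothesis gives an order of these points and a point $z\in B\cup\{x\}$. We place them in this order. Only the load of $B$ changes. It decreases by at most $2R$ in each step, because the triangle inequality gives
\[
(j+1)d(x,s_{j+1})\ge j\,d(x,s_j)-d(x,y_i)
\]
when $y_i$ is placed. Suppose that $\kappa_B\le R$ at some step. At the first such step $\kappa_B>-R$, so all surpluses are at most $R$. We then finish by \eqref{greedy}, with $x$ in place of $z$.

In the remaining case $\kappa_B>R$ after all $n'$ steps, and \eqref{greedy} gives
\begin{align*}
n\,d(x,s_n)\le\kappa_B&=n'd(x,s_{n'})-\sum_{y_i\notin B}d(x,y_i)\\
&\le R+\sum_{y_i\in B}\{d(x,z)-d(y_i,H_{x,z})\}-\sum_{y_i\notin B}d(x,y_i).
\end{align*}
As $\kappa_B>R$, we have $z\ne x$ and hence $z\in B$. For $y_i\notin B$ it follows that $d(x,z)-d(y_i,H_{x,z})=-d(x,y_i)$, which proves the lemma.
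\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
For a probability measure $\mu$ on $T$, put
\[
\Phi_\mu(x):=\sup_{z\in T}\Big\{d(x,H_{x,z})-\int d(y,H_{x,z})\,d\mu(y)\Big\}\ge0 .
\]
Let $y\in T^n$ have empirical measure $\mu$. The functions $d(\cdot,H_{x,z})$ are convex and $1$-Lipschitz, so \eqref{jensen} and Lemma \ref{order} give
\begin{equation}\label{sandwich}
\Phi_\mu(x)\le d(x,M_n(y))\le\Phi_\mu(x)+1/n\qquad(x\in T).
\end{equation}
Recall that we replaced the original tree by a closed convex subset $T$. The distances from $T$ and from $H_{x,z}$ are convex on the original tree. So for any $\mu$ on $T$, the set $J(\mu)$ formed in the original tree lies in $\{x\in T\mid\Phi_\mu(x)=0\}$. The last assertion of the theorem now follows from \eqref{sandwich} and \eqref{jensen}.

Next we show that
\begin{equation}\label{vc}
\E\Delta_n\le\frac C{\sqrt n},\quad\text{where }\Delta_n:=\sup_{x,z}\Big|\int d(\cdot,H_{x,z})\,d(\nu_n-\nu)\Big|.
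\end{equation}
We may restrict $x,z$ to a countable set that is dense in every non-degenerate segment, as one sees by approaching $z$ along $[x,z)$. The sublevel sets of $d(\cdot,H_{x,z})$ are unions of $H_{x,z}$ with closed balls $\bar B(z,r)$. We count their traces on a set $S$ of $m$ points.

The trace of $H_{x,z}$ is empty, or all of $S$, or the part of $S$ on one side of an edge of the finite tree spanned by $S$. This leaves at most $4m$ possibilities. For a non-empty trace $S\cap\bar B(z,r)$, let $a,a'$ realize its diameter $2\ell$, and let $o$ be their midpoint. In a tree we have $\max\{d(\cdot,a),d(\cdot,a')\}=d(\cdot,o)+\ell$. This shows that $S\cap\bar B(z,r)\subset\bar B(o,\ell)\subset\bar B(z,r)$, so the trace is determined by $a,a'$. The sublevel sets thus have at most $4m(m^2+1)$ traces, and their Vapnik--Chervonenkis dimension is bounded by a universal constant. Integrating Theorem \ref{dudley} (2) over $r\in[0,1]$ gives \eqref{vc}.

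By \eqref{sandwich}, $|d(x,M_n)-\Phi_\nu(x)|\le\Delta_n+1/n$ for all $x\in T$. Letting $n\to\infty$ and using Theorem \ref{main1}, we get $d(x,M(\nu))=\Phi_\nu(x)$. Hence $J(\nu)\subset M(\nu)$, and the two sets coincide. It also follows that $d_H(M_n,M(\nu))\le\Delta_n+1/n$. So $a:=\E\,d_H(M_n,M(\nu))$ is at most $C/\sqrt n$. Theorem \ref{mcd} and the inequality $2(r-a)_+^2\ge r^2-2a^2$ give the Gaussian bound.
\end{proof}

\subsection{Hadamard manifolds}
We first construct a singular example and then smooth it. To \emph{attach a page} along a non-empty closed convex set $K$ means to glue $K\times[0,\infty)$ along $K\times\{0\}$. The second coordinate is called the \emph{height}.

The example has three families of points. Two of them record a permutation $\sigma$ of $k$ letters in the mean value. Each point of the third family erases the records of a random half of the permutations. A tripod factor counts the points of the third family that come after the recording. For some $\sigma$, the sample will have too few points that leave the record intact.

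Put $L:=200$ and $\theta:=3/20$, and let $k$ be a multiple of $4L$. At most $k!/(k/2)!$ permutations of $\{1,\dots,k\}$ agree with a given one in $k/2$ or more places. So there is a set $\Sigma$ of at least $(k/2)!$ permutations, any two of which differ in at least $k/2$ places. Let $Q$ be the Euclidean orthant of all $x=(x^0,x^1,\dots,x^k)$ with $x^b\in[0,\infty)^k$, and put $\ell_\sigma(x):=\sum_{b=1}^kx^b_{\sigma(b)}$. We obtain a CAT$(0)$-space $X$ by attaching to $Q$ pages $P_b$ and $P_A$ along
\begin{align*}
K_b&:=\{x\in Q\mid x^0_i\le x^b_i\text{ for all }i\}&&(1\le b\le k),\\
K_A&:=\{x\in Q\mid\ell_\sigma(x)\le\theta\text{ for all }\sigma\in A\}&&(A\subset\Sigma).
\end{align*}
Let $T$ be the tripod with legs $0,1,2$, and let $\langle j,t\rangle$ be the point of leg $j$ at distance $t$ from the center. Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\R^k$, and put $h_b:=(\frac12\sum_{j=0}^{b-1}4^{-j})^{1/2}\le1$. We define points of $X\times T$ as follows.
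\[
\begin{array}{l|l|l}
\text{point}&\text{component in }X&\text{component in }T\\ \hline
p_i\ (1\le i\le k)&(\mathbf e_i,0,\dots,0)\in Q&\text{the center}\\
q_b\ (1\le b\le k)&(0,h_b)\in P_b&\langle1,L\rangle\ (b\text{ odd}),\ \langle2,L\rangle\ (b\text{ even})\\
z_A\ (A\subset\Sigma)&(0,1)\in P_A&\langle0,1\rangle
\end{array}
\]
We use the same letters for the components in $X$. Let $\nu$ give mass $1/3$ to each family, uniformly within the family.

For $\sigma\in\Sigma$, let $w_\sigma$ be the step map that visits first the $z_A$ with $\sigma\in A$, then $p_{\sigma(1)},q_1,\dots,p_{\sigma(k)},q_k$, and finally the $z_A$ with $\sigma\notin A$. It stays at each point $y$ for time $\nu(\{y\})$, so it has law $\nu$.

\begin{claim}\label{target}
We have $s_{w_\sigma}(1)=(x_\sigma,\langle0,1/6\rangle)$, where $x_\sigma\in Q$ and $\ell_\sigma(x_\sigma)=1/6$.
\end{claim}

\begin{proof}
In $T$ we follow the position at time $t$, dilated by the factor $t$. After the first stage it is $\langle0,1/6\rangle$. The $p_i$ do not move it, and each $q_b$ moves it by $L/(3k)$. It reaches the center after $k/(2L)$ of the $q_b$, and the remaining ones cancel in pairs. The last stage brings it to $\langle0,1/6\rangle$.

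Let $\mathcal S$ be the star with one ray for each page. The natural injection $X\to Q\times\mathcal S$ is $1$-Lipschitz, and it is isometric on $Q$ and on each page. So a geodesic of $Q\times\mathcal S$ that stays in the image is a geodesic of $X$. In particular, the points of the first stage cancel in pairs, and at time $1/6$ we are at $0\in Q$.

Next let $x\in Q$, let $x'$ be its projection to the convex cone $K_b$, and put $\eta:=|x-x'|$. Since $x-x'\perp x'$, the broken line
\[
x\ \longrightarrow\ \frac{h_b}{h_b+\eta}\,x'\ \longrightarrow\ q_b
\]
has length $(|x'|^2+(\eta+h_b)^2)^{1/2}$, and its corner has parameter $\eta/(h_b+\eta)$. It is a geodesic, by Minkowski's inequality and the bound $|x-\xi|^2\ge\eta^2+|x'-\xi|^2$ for $\xi\in K_b$.

During the second stage, let $Z$ be $3kt$ times the position at time $t$. A visit to $p_i$ adds $\mathbf e_i$ to $Z^0$. If $Z\in Q$ has distance exactly $h_b$ from $K_b$, a visit to $q_b$ ends at the above corner, and so replaces $Z$ by its projection to $K_b$. By induction, just before the visit to $q_b$ we have
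\[
Z^0=v_b:=\sum_{a\le b}2^{a-b}\mathbf e_{\sigma(a)},\qquad Z^b=0 .
\]
Indeed, such a $Z$ has distance $|v_b|/\sqrt2=h_b$ from $K_b$, and the projection replaces both $Z^0$ and $Z^b$ by $v_b/2$. At the end of the stage $Z^b=v_b/2$ for all $b\ge1$. Hence $\ell_\sigma(Z)=k/2$, while $\ell_\tau(Z)\le3k/8$ for $\tau\in\Sigma\setminus\{\sigma\}$.

The position at time $5/6$ is $x^*=2Z/(5k)$, and $\ell_\tau(x^*)\le\theta$ for these $\tau$. So $[0,x^*]\subset K_A$ whenever $\sigma\notin A$, and the last stage can be computed in $[0,x^*]\times\mathcal S$. The heights cancel in pairs, and we end at $x_\sigma=Z/(3k)$.
\end{proof}

\begin{claim}\label{miss}
Consider $n$ points of the support of $\nu$, among which $y$ occurs $n_y$ times. Assume that
\begin{equation}\label{bad}
R:=\Big(\sum_yn_y^2\Big)^{1/2}\le\frac{2n}{\sqrt k},\qquad\sum_{A\not\ni\sigma}n_{z_A}\le n\Big(\frac16-\frac{13}{\sqrt k}\Big).
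\end{equation}
Then, in every order, their inductive mean value is at distance greater than $\delta:=1/(400\sqrt k)$ from $s_{w_\sigma}(1)$.
\end{claim}

\begin{proof}
Suppose that some order ends within $\delta$ of $s_{w_\sigma}(1)$, and let $(s_i,t_i)\in X\times T$ be its inductive mean values. Call $z_A$ \emph{erasing} if $\sigma\in A$.

Let $U_i$ be $i$ times the distance from $t_i$ to the union of the legs $1$ and $2$, with $U_0:=0$. Then $U_i$ equals $U_{i-1}$, $(U_{i-1}-L)_+$ or $U_{i-1}+1$, according as the $i$-th point is of type $p$, $q$ or $z$. Let $i_0$ be the last index with $U_{i_0}=0$. If $n'$ points of type $z$ and $n''$ points of type $q$ come after $i_0$, then $n'-Ln''=U_n\ge n(1/6-\delta)$. Hence $n''\le n/L$. By \eqref{bad}, at least $12n/\sqrt k\ge6R$ erasing points come after $i_0$.

We now construct some convex functions on $X$. Each of the following operations defines a $1$-Lipschitz retraction of $X$:
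\begin{itemize}
\item[(a)] setting one coordinate $x^0_i$ to zero;
\item[(b)] collapsing one page $P_A$ onto $K_A$;
\item[(c)] collapsing one page $P_b$ onto $K_b$, and then setting $x^b_i$ to zero for all $i$ in a given set $I\subset\{1,\dots,k\}$.
\end{itemize}
Indeed, each operation maps the base of every remaining page into itself. The distances from the images are therefore convex. In (a) this distance is $x^0_i$, and in (b) it is the height in $P_A$. In (c) we denote it by $\chi_{b,I}$. Its square equals $\sum_{i\in I}(x^b_i)^2$ outside $P_b\setminus Q$, and is at least $\sum_{i\in I}(x^b_i)^2+t^2$ at $(x,t)\in P_b$.

Taking $I=\{1,\dots,k\}$, we obtain one convex function for each point $y$ of the support. It is at most $1$ at $y$ and vanishes on the rest of the support. The sum of the squares of these functions is at least $d(\cdot,0)^2$. Hence \eqref{jensen} gives
\begin{equation}\label{radius}
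i\,d(s_i,0)\le R\qquad(1\le i\le n).
\end{equation}

Next put
\[
\psi:=\Big(\sum_{b=1}^k\chi_{b,\{\sigma(b)\}}-\theta\Big)_+,\qquad V_i:=i\,\psi(s_i),\qquad V_0:=0 .
\]
The function $\psi$ is convex. It is $2\sqrt k$-Lipschitz, because on $Q$ and on each page all but at most one of the summands are distinct coordinates. It vanishes at all $p_i$ and $z_A$, and on the whole of $P_A$ if $\sigma\in A$. Also $\psi(q_b)\le1$. By \eqref{jensen}, $V_i\le V_{i-1}+1$ if the $i$-th point is of type $q$, and $V_i\le V_{i-1}$ otherwise.

Suppose that the $i$-th point $z_A$ is erasing and that $V_{i-1}>0$. Then $s_{i-1}\notin P_A$, so the geodesic from $s_{i-1}$ to $z_A$ contains a point $\xi\in K_A$. We have $d(\xi,z_A)\ge1$ and $d(s_{i-1},z_A)\le d(s_{i-1},0)+1$, so $d(s_{i-1},\xi)\le d(s_{i-1},0)$. By \eqref{radius},
\[
\lambda:=\frac{d(\xi,z_A)}{d(s_{i-1},\xi)}\ge\frac{i-1}R .
\]
The point $\xi$ has parameter $1/(1+\lambda)$, and $\psi$ vanishes on $[\xi,z_A]$. Convexity gives
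\[
V_i\le(i-1-\lambda)_+\,\psi(s_{i-1})\le(1-1/R)V_{i-1}.
\]
The resulting inequality also holds when $V_{i-1}=0$.

Since $V_{i_0}\le n$, we conclude that $\psi(s_n)\le e^{-6}+1/L<3/400$. On the other hand, $\psi(x_\sigma)=1/60$ by Claim \ref{target}. So $\psi(s_n)\ge1/60-2\sqrt k\,\delta=7/600$, a contradiction.
\end{proof}

For the smoothing we need two classical results.

\begin{thm}[{cf.~\cite{gw,bo}}]\label{warp}
Let $(P,g)$ be a Hadamard manifold and $o\in P$.

$(1)$ If $f:P\to\R$ is convex and $\eta>0$, then $f+\eta\,d(\cdot,o)^2$ is a uniform limit of smooth convex functions.

$(2)$ If $f:P\to(0,\infty)$ is smooth and convex, then $P\times\R$ with the metric $g+f^2dt^2$ is a Hadamard manifold.
\end{thm}

\begin{lem}\label{smooth}
Let $X'$ be obtained from a Hadamard manifold $P$ by attaching finitely many pages along closed convex subsets of $P$. For any finite $S\subset X'$, $m\ge1$ and $\varepsilon>0$, there is a map $\iota$ from $S$ to a Hadamard manifold such that
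\[
|d(s_i(\iota y),s_j(\iota y'))-d(s_i(y),s_j(y'))|<\varepsilon
\]
for all $i,j\le m$, $y\in S^i$ and $y'\in S^j$.
\end{lem}

\begin{proof}
By induction, it suffices to remove one page $K\times[0,\infty)$ with an arbitrarily small error. Choose a smooth convex function $f_\eta$ within $\eta$ of
\[
1+\eta+\eta^{-1}d(\cdot,K)+\eta\,d(\cdot,o)^2 .
\]
Then $f_\eta\ge1$. As $\eta\to0$, it tends to $1$ on $K$ and to $\infty$ on $P\setminus K$, uniformly on compact subsets of each. Give $P\times\R$ the metric $g+f_\eta^2dt^2$, and attach the other pages to its convex subset $P\times\{0\}$. The resulting space contains $X'$ as a set. Let $d_\eta$ be its distance, and let $d_*\le d_\eta$ be the distance obtained with $f_\eta$ replaced by $1$.

We claim that $d_\eta(x,x')\to d(x,x')$ for $x,x'\in X'$. Measuring the geodesic of $X'$ gives $\limsup d_\eta(x,x')\le d(x,x')$. If both or neither of the points lie in $K\times(0,\infty)$, then $d_*(x,x')=d(x,x')$ and we are done. Suppose that only $x$ does. Since $d_*$ is proper, the $d_\eta$-geodesics from $x$ to $x'$ subconverge to a curve of $d_*$-length at most $\liminf d_\eta(x,x')$. The height of this curve is locally constant while it is in $(P\setminus K)\times(0,\infty)$. So it first reaches height $0$ at a point $\xi\in K$. Its length is at least $d(x,\xi)+d(\xi,x')\ge d(x,x')$, which proves the claim.

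Let $z=x\#_tx'$ be computed in $X'$. By the claim and \eqref{cn}, the $d_\eta$-distance from $z$ to the corresponding point of the $d_\eta$-geodesic tends to $0$. By \eqref{busemann} and induction, the same holds for inductive mean values. Only finitely many of these are involved, so a small $\eta$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
Choose multiples $k$ of $4L$ with $k\sim400\sqrt{n/\log n}$, and draw $n$ independent points with law $\nu$. For large $n$ all atoms of $\nu$ have mass at most $1/(3k)$, so
\[
\E R^2\le n+\frac{n^2}{3k}\le\frac{n^2}k .
\]
Hence the first condition in \eqref{bad} holds with probability at least $3/4$.

Put $\gamma:=13/\sqrt k$, and let $m$ be the number of sample points of type $z$. Since $\gamma\sqrt n\to\infty$, we have $n/4\le m\le n/3+\gamma n$ with probability tending to $1$. Given such an $m$, the numbers $m_\sigma:=\sum_{A\not\ni\sigma}n_{z_A}$, $\sigma\in\Sigma$, are independent and binomial with parameters $m$ and $1/2$. For large $n$, the integer $j:=\lfloor m/2-2\gamma n\rfloor$ satisfies $0\le j\le n(1/6-\gamma)$ and $|j-m/2|\le3\gamma n$. The usual entropy bound for binomial coefficients gives
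\[
\PP(m_\sigma=j\mid m)\ge\frac{e^{-4(j-m/2)^2/m}}{m+1}\ge\frac{e^{-144\gamma^2n}}{n+1}\ge e^{-61\sqrt{n\log n}}
\]
for large $n$. On the other hand, $\log|\Sigma|\ge\log((k/2)!)\sim100\sqrt{n\log n}$. So some $m_\sigma$ equals $j$ with probability tending to $1$.

Thus, for large $n$, with probability at least $1/2$ there is a $\sigma$ satisfying \eqref{bad}. Claim \ref{miss} then gives $d(s_{w_\sigma}(1),M_n)>\delta$.

The space $X$ is a convex subset of a Euclidean space with finitely many pages, and $T$ is a line with one page. The inequalities just obtained involve only finitely many inductive mean values of finite sequences. We apply Lemma \ref{smooth} to both factors and push $\nu$ forward to the product of the two Hadamard manifolds. There $\ex(M(\nu),M_n)\ge\delta/2$ with probability at least $1/2$, and the support has diameter at most $2L+3$. Since $\delta\ge c(\log n/n)^{1/4}$, rescaling proves the theorem.
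\end{proof}

\begin{rem}\label{single}
There is a single boundedly supported law $\nu$ on a CAT$(0)$-space with
\[
\limsup_{n\to\infty}n^{1/4}\,\E\,d_H(M_n,M(\nu))=\infty .
\]
Choose $n_j$ with $2^{-j}(\log n_j)^{1/4}\to\infty$, and let $\nu^{(j)}$ be the law in Theorem \ref{main3} for $n=n_j$. Scale the closed convex hull of its support by $2^{-j}$, and let $\nu$ be the product measure on the $\ell^2$-product of these spaces. The $j$-th projection is $1$-Lipschitz and commutes with inductive mean values. It maps $M(\nu)$ onto $M(\nu^{(j)})$, because an arrangement with law $\nu^{(j)}$ can be lifted on each of its level sets. The assertion follows from Theorem \ref{main3}.
\end{rem}

\end{document}
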